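# Iterated Marginalization: The Exact Power of Symmetric Convex Losses for Non-Decomposable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex losses for non-decomposable metrics usually attach scores to the examples in a batch and ignore the order of the examples. We determine what such losses can learn when the labels may be arbitrarily dependent and the score function is unrestricted. They extract exactly the information computed by iterating the marginalization step of AP-Perf, a procedure that coincides with Weisfeiler–Leman color refinement. This gives an exact formula for the smallest worst-case regret of any symmetric convex loss, with any number of scores per example and any decoder. The formula extends to every finite prediction task with a finite symmetry group. One strongly convex loss, of very large dimension, attains it for all invariant metrics at once. For metrics that are Lipschitz in binary labels, a number of scores per example independent of the batch size comes within any fixed tolerance.

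When the number of predicted positives is prescribed, the confusion-matrix metrics with a Fisher consistent loss of this kind are exactly those of AP-Perf. For the Jaccard index on large batches, every such loss has worst-case regret at least $1/15-o(1)$. Scores on $d$-tuples of examples reduce the optimal regret to $e^{-\Theta(d)}$.

## 1 INTRODUCTION

Many predictions are evaluated as a whole. A segmentation is scored by its overlap with the true mask, a set of tags by its F-score, and a ranked list by its average precision. These metrics do not split into one term per example, and gradient methods cannot optimize them directly. Practitioners therefore minimize a surrogate loss and decode the resulting scores.

Convex surrogates for this purpose include SVM-Perf (Joachims, 2005), the Lovász hinge (Yu and Blaschko, 2015), and the calibrated F-score losses of Nowak-Vila et al. (2019) and Zhang et al. (2020). AP-Perf (Fathony and Kolter, 2020) aims to automate the construction: the user writes down a metric and receives a convex loss. It covers the metrics that are affine in the number of true positives once the numbers of predicted and actual positives are fixed. Its authors leave the treatment of other metrics as future work.

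All of these losses attach scores to examples, possibly together with some scores for the whole batch. All are unchanged when the examples are reordered. We call them *symmetric convex losses*. The limit of the AP-Perf program is thus the following question. Which metrics have a consistent symmetric convex loss, and how much is lost on the others? Inconsistency results for particular losses or decoders do not answer it. Neither do lower bounds on dimension, since each example may carry any number of scores.

In this paper, we answer the question for arbitrarily dependent labels. AP-Perf summarizes a label distribution by the probabilities $P(Y_i=1,\ \sum_jY_j=l)$. We group the examples on which these probabilities agree, count the positives separately in each group, and repeat. We prove that no symmetric convex loss extracts more than the outcome of this iteration, and we construct one that extracts all of it (Theorem 1). The optimal worst-case regret is then the largest drop in Bayes value caused by shuffling the labels within the final groups (Theorem 2). The exact construction is very large. For Lipschitz metrics, we approximate its guarantee by a loss whose size per example does not depend on the batch size (Theorem 3).

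We then apply the formula. If the number of predicted positives is prescribed, the AP-Perf class cannot be enlarged by any other confusion-matrix metric (Theorem 4). If regret is only required to vanish for large batches, "affine in the true positives" is replaced by "concave in the true positives" (Theorem 5). This second result concerns continuous, strictly monotone metrics, with prevalence bounded away from 0 and 1. Without a prescribed number of positives, we locate the boundary within the Tversky family and determine how the optimal Jaccard regret decays when scores are attached to tuples (Theorems 6 and 7).

Our results concern population risk over unrestricted score functions. We do not claim that the general decoders are efficient.

## 2 BACKGROUND

### 2.1 Performance Metrics

Let $\mathcal Y$ be a finite set of labelings, $\mathcal A$ a finite set of predictions, and $M:\mathcal A\times\mathcal Y\to[0,1]$ a metric. Larger values are better, and other bounded ranges can be rescaled. As usual in the study of consistency, we condition on the input and let $p$ be an arbitrary distribution on $\mathcal Y$. The Bayes value, and the regret of a randomized prediction $P$, are

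$$V(p)=\max_{a}\mathbb E_pM(a,Y),\qquad \operatorname{reg}(P,p)=V(p)-\mathbb E_{a\sim P}\,\mathbb E_pM(a,Y).$$

Our main case is a batch of $n$ examples with binary labels. We identify subsets of $[n]$ with their indicator vectors. A *confusion-matrix metric* is a function of $\mathrm{TP}=|a\cap y|$, $k=|a|$ and $l=|y|$. Examples are the F$_1$-score $2\mathrm{TP}/(k+l)$ and the Jaccard index $\mathrm{TP}/(k+l-\mathrm{TP})$, both set to 1 when $k=l=0$.

### 2.2 Existing Methods

Finocchiaro et al. (2022) show that the Lovász hinge is inconsistent outside the modular case. For ranking with one score per item, decoded by sorting, Duchi et al. (2010) and Calauzènes et al. (2012) prove impossibility results. Calauzènes and Usunier (2020) characterize consistency in that setting. We fix neither the decoder nor the number of scores.

Ramaswamy and Agarwal (2016) study the dimension needed by an arbitrary convex loss. Zhang (2026a,b) shows that exact calibration needs dimension $\Theta(n^2)$ for F$_1$ and $\Theta(2^n)$ for Jaccard. Zhang (2026b) also gives two approximations for Jaccard. The first, a symmetric F$_1$ loss, has regret at most $3-2\sqrt2$. The second has arbitrarily small regret, but uses hash functions that break the symmetry among examples. Our results show that some positive regret is unavoidable for symmetric losses with per-example scores, even in exponential dimension.

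### 2.3 Adversarial Prediction and Color Refinement

In adversarial prediction, a predictor maximizes the metric against the worst label distribution that matches given statistics. AP-Perf reduces this game to the marginals $P(Y_i=1,|Y|=l)$, which also underlie the F-score maximizer of Dembczyński et al. (2011). Its metric class consists of the confusion-matrix metrics that are affine in $\mathrm{TP}$ for each $(k,l)$.

Color refinement repeatedly splits the vertices of a graph according to the colors of their neighbors. Linear and convex quadratic programs can be reduced along the resulting partitions (Grohe et al., 2014; Mladenov et al., 2017), and our Theorem 1(a) uses the same averaging principle. Color refinement also describes the power of message-passing networks (Morris et al., 2019; Xu et al., 2019) and of certain linear relaxations (Barto and Butti, 2022). Our converse faces a difficulty that networks do not. In a joint convex minimization, later rounds act back on earlier ones and can erase the distinctions those rounds made.

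## 3 APPROACH

We work with a general symmetry group, so that the same statements cover sets, rankings, multiclass labelings and scores on tuples. All proofs are in Appendix A.

### 3.1 Symmetric Convex Losses

Let a finite group $G$ act on $\mathcal Y$, on $\mathcal A$, and on a nonempty finite set $S$ of *sites*. Throughout, metrics are invariant: $M(ga,gy)=M(a,y)$. A score array $u\in\mathbb R^{S\times r}$ has $r$ scores per site, and $G$ permutes its rows.

A *symmetric convex loss* is a function $L:\mathcal C\times\mathcal Y\to\mathbb R$ on a nonempty $G$-invariant convex set $\mathcal C\subseteq\mathbb R^{S\times r}$. It is convex in $u$ and satisfies $L(gu,gy)=L(u,y)$. The number $r$ is arbitrary. We write

$$R_p(u)=\mathbb E_pL(u,Y),\qquad \operatorname{exc}(u,p)=R_p(u)-\inf_{\mathcal C}R_p .$$

A *decoder* $\operatorname{dec}$ is any map from $\mathcal C$ to distributions on $\mathcal A$. It need not be symmetric. A loss and decoder are *Fisher consistent* if every $R_p$ has a minimizer and all its minimizers are decoded with zero regret.

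For a batch of $n$ examples, $G$ is the group of all permutations. A loss has *order $d$* if $S=[n]^d$, so order 1 means per-example scores. Scores for the whole batch correspond to an extra site fixed by $G$. Adding such a site changes none of the quantities defined below.

### 3.2 Iterated Marginalization

For a subgroup $H\le G$, let $p^H$ be the law of $hY$, where $Y\sim p$ and $h$ is uniform on $H$. An *$H$-statistic* is a function $\varphi:S\times\mathcal Y\to\mathbb R$ with $\varphi(hs,hy)=\varphi(s,y)$ for all $h\in H$.

We call $p$ **$H$-balanced** if, for every $H$-statistic $\varphi$, the map $s\mapsto\mathbb E_p\varphi(s,Y)$ is constant on $H$-orbits. The average of this map over the orbit of $s$ is $\mathbb E_{p^H}\varphi(s,Y)$. Balance is therefore equivalent to the linear conditions

$$\mathbb E_p\varphi(s,Y)=\mathbb E_{p^H}\varphi(s,Y)\quad\text{for all }s\text{ and all }H\text{-statistics }\varphi. \tag{1}$$

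Starting from $G_0=G$, define

$$G_{t+1}=\{g\in G_t:\ \mathbb E_p\varphi(gs,Y)=\mathbb E_p\varphi(s,Y)\text{ for all }s\text{ and all }G_t\text{-statistics }\varphi\}.$$

This chain stabilizes at a subgroup $H(p)$, for which $p$ is balanced. We call the pair $(H(p),p^{H(p)})$ the **signature** of $p$.

For binary labels at order 1, each $G_t$ consists of the permutations preserving the classes of a partition of $[n]$. Let $N(y)$ list the number of positives in each class. The orbit of $(i,y)$ is determined by the class of $i$, the bit $y_i$, and $N(y)$. Hence two examples in a class stay together exactly when they have the same probabilities

$$P\big(Y_i=1,\ N(Y)=\nu\big)\quad\text{for all count vectors }\nu. \tag{2}$$

Balance means that no class is split. The first round uses the AP-Perf marginals. The full iteration is color refinement on the incidence graph between examples and label sets, with the label sets weighted by $p$.

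**Theorem 1.**

*(a) Let $L$ be a symmetric convex loss, let $p$ be $H$-balanced, and let $\mathcal C^H$ be the set of $H$-invariant arrays in $\mathcal C$. Then $\inf_{\mathcal C}R_p=\inf_{\mathcal C^H}R_p$, and $R_p=R_{p^H}$ on $\mathcal C^H$. In particular, distributions with the same signature have a common minimizing sequence.*

*(b) For every $(G,S,\mathcal Y)$ there is a real-analytic symmetric convex loss $L^\star$ on some $\mathbb R^{S\times r}$, with Hessian between $\frac12I$ and $\frac32I$, whose minimizer $u^\star(p)$ is continuous in $p$ and satisfies*

$$u^\star(p)=u^\star(q)\iff p\text{ and }q\text{ have the same signature}.$$

### 3.3 Optimal Regret and Fisher Consistency

Define the **symmetrization gap**

$$\operatorname{gap}(M)=\max\big\{V(q)-V(q^H):\ H\le G,\ q\text{ is }H\text{-balanced}\big\}. \tag{3}$$

For a fixed subgroup and a fixed prediction in the first term, this is a linear program in $q$. The gap is therefore the largest value of finitely many linear programs. For losses of order $d$ we write $\operatorname{gap}_d(M)$.

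**Theorem 2.**

*(a) For every symmetric convex loss and every decoder, there are a distribution $p$ and arrays $u_j$ with $\operatorname{exc}(u_j,p)\to0$ and $\operatorname{reg}(\operatorname{dec}(u_j),p)\ge\operatorname{gap}(M)$ for all $j$. If every risk has a minimizer, the $u_j$ can be taken to be exact minimizers.*

*(b) For every metric, $L^\star$ has a decoder with $\operatorname{reg}(\operatorname{dec}(u^\star(p)),p)\le\operatorname{gap}(M)$ for all $p$. For every $\varepsilon>0$ it also has a decoder with*

$$\operatorname{reg}(\operatorname{dec}(u),p)\le\operatorname{gap}(M)+\varepsilon+C\operatorname{exc}(u,p)\quad\text{for all }u,p, \tag{4}$$

*where $C$ depends only on $\varepsilon$ and $L^\star$.*

*Consequently, $M$ has a Fisher consistent symmetric convex loss on the sites $S$ if and only if $\operatorname{gap}(M)=0$.*

Since (4) is linear in the excess risk, it can be averaged over inputs.

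The optimal decoder is itself an adversarial predictor. With $H=H(p)$, it returns a uniformly random $H$-translate of a Bayes prediction for $p^H$. This earns $V(p^H)$ against every distribution with the signature of $p$. No strategy guarantees more, because $p^H$ is one of those distributions.

### 3.4 Size and Runtime

The dimension of $L^\star$ grows very quickly with $n$. A small tolerance removes this growth. Call a metric *$K$-Lipschitz* on $\mathcal Y\subseteq\{0,1\}^n$ if

$$|M(a,y)-M(a,y')|\le K\|y-y'\|_1/n\quad\text{for all }a\text{ and all }y,y'\in\mathcal Y .$$

For example, the triangle inequality for the Jaccard distance shows that the Jaccard index is $1/\lambda$-Lipschitz on $\{y:|y|\ge\lambda n\}$.

**Theorem 3.** *For all $\varepsilon>0$ and $K\ge1$ there are constants $r$ and $C$ with the following property. For every $n$ and every permutation-invariant $\mathcal Y\subseteq\{0,1\}^n$, there is a smooth symmetric convex loss with at most $r$ scores per example, such that every $K$-Lipschitz metric has a decoder satisfying (4) with $\operatorname{gap}_1(M)$. The loss and its gradient take $O_{\varepsilon,K}(n)$ arithmetic operations and evaluations of fixed scalar functions.*

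The proof uses an energy increment in the style of Szemerédi (1978), and the resulting $r$ is of tower type in $K/\varepsilon$.

## 4 APPLICATIONS

### 4.1 Metrics with a Prediction Budget

A *budget* $k$ restricts the predictions to sets of size exactly $k$.

**Theorem 4.** *Let $M$ be a confusion-matrix metric on $\mathcal Y=\{0,1\}^n$, with budget $k$. A Fisher consistent symmetric convex loss of order $d$ exists if and only if, for every $l$, the metric agrees on the feasible values of $\mathrm{TP}$ with a polynomial in $\mathrm{TP}$ of degree at most $d$.*

Taking $d=1$, the AP-Perf metrics are exactly the confusion-matrix metrics that per-example scores can handle under every budget.

Large batches admit more. Fix $0<\lambda_0<\lambda_1<1$ and let $\mathcal Y_n=\{y:\lambda_0\le|y|/n\le\lambda_1\}$. We call $M=f(\mathrm{TP}/n,k/n,l/n)$ *regular* if $f$ does not depend on $n$, is strictly increasing in $x$, and is continuous on

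$$\{(x,\kappa,\lambda):\ 0\le\kappa\le1,\ \lambda_0\le\lambda\le\lambda_1,\ \max(0,\kappa+\lambda-1)\le x\le\min(\kappa,\lambda)\}.$$

The positive result uses the marginal polytope of AP-Perf. Its points are matrices $\mathbf P$ with columns $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^n$ such that, with $r_k=\mathbf p_k\cdot\mathbf 1/k$, we have $\mathbf p_k\in[0,r_k]^n$ and $r_0:=1-\sum_{k\ge1}r_k\ge0$. With $\mathbf p_0=\mathbf 0$, define

$$L(\mathbf P,y)=-\sum_{k:\,r_k>0}r_k\,f\!\left(\frac{\mathbf p_k\cdot y}{nr_k},\frac kn,\frac{|y|}n\right). \tag{5}$$

Under a budget $k$ we restrict to the face $r_k=1$.

**Theorem 5.** *For a regular metric on $\mathcal Y_n$, the maximum of $\operatorname{gap}_1$ over all budgets tends to 0 as $n\to\infty$ if and only if $f$ is concave in $x$ for all $(\kappa,\lambda)$. In the concave case, with or without a budget, (5) is a symmetric convex loss and has a randomized polynomial-time decoder with*

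$$\operatorname{reg}\le\operatorname{exc}+\,\omega\big(1/(2\sqrt n)\big),$$

*where $\omega$ is a concave nondecreasing modulus of continuity of $f$ in $x$.*

The concave case includes the geometric mean, the harmonic mean and the minimum of sensitivity and specificity.

### 4.2 The Jaccard and Tversky Indices

From here on there is no budget. For $\alpha,\beta>0$, the Tversky index is $\mathrm{TP}/(\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN})$, where $\mathrm{FP}=k-\mathrm{TP}$ and $\mathrm{FN}=l-\mathrm{TP}$. The F-scores have $\alpha+\beta=1$, and the Jaccard index has $\alpha=\beta=1$.

**Theorem 6.** *On $\mathcal Y_n$, the order-1 gap of the Tversky index tends to 0 if $\alpha+\beta\le1$ and has a positive lower limit if $\alpha+\beta>1$. On $\{0,1\}^n$, the Jaccard index has $\liminf_n\operatorname{gap}_1\ge1/15$.*

Scores on tuples help, but no fixed order is consistent for all batch sizes.

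**Theorem 7.** *For the Jaccard index on $\{0,1\}^n$ and $d\ge1$, we have $\operatorname{gap}_d=0$ if $n\le2d+1$ and $\operatorname{gap}_d>0$ if $n\ge2d+3$. If $n\ge3(d+1)$, then*

$$2\cdot54^{-(d+1)}\le\operatorname{gap}_d\le4\cdot3^{-(d+1)},$$

*and the lower bound is witnessed by labelings with at least $n/6$ positives.*

### 4.3 Two Further Metrics

Average precision is among the metrics left open by Fathony and Kolter (2020). The product of precision and recall, $\mathrm{TP}^2/(kl)$, shows that rounds after the first are needed. It is strictly convex in $\mathrm{TP}$, so it also shows that the budget cannot be dropped from the necessary conditions of Section 4.1.

**Proposition 1.** *Let $\mathcal Y$ consist of the nonempty subsets of $[n]$.*

*(a) Average precision has $\operatorname{gap}_2=0$, and $\operatorname{gap}_1\ge1/36$ for $n\ge4$.*

*(b) The product of precision and recall, over nonempty predictions, has $\operatorname{gap}_1=0$. For $n\ge6$, however, no order-1 loss of the form $\Omega(u)-\langle u,\Phi(y)\rangle+c(y)$ with $\Phi(gy)=g\Phi(y)$ is Fisher consistent for it.*

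The form excluded in (b) includes least squares on equivariant per-example label features, and the adversarial loss with the potentials of AP-Perf.

## 5 CONCLUSION

Under arbitrary label dependence, symmetric convex losses can extract exactly the outcome of iterated marginalization, and their optimal regret is the symmetrization gap. A metric with a positive gap can be learned consistently only by using richer sites, breaking the symmetry, giving up convexity, or restricting the label distribution.

Two quantitative questions remain. One is the true dependence on $\varepsilon$ in Theorem 3. The other is the order-1 Jaccard gap for large batches. It is at least $1/15-o(1)$, and Theorem 2(a) with the bound of Zhang (2026b) shows that it is at most $3-2\sqrt2$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Part (a).** Take $u$ in the relative interior of $\mathcal C$. Its $H$-average $\bar u$ also lies in the relative interior, so each $L(\cdot,y)$ has a subgradient $\gamma_0(y)$ at $\bar u$. By symmetry, $h^{-1}\gamma_0(hy)$ is another such subgradient for every $h\in H$. The average $\gamma(y)$ of these is a subgradient satisfying $\gamma(hy)=h\gamma(y)$.

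Each column of $\gamma$ is therefore an $H$-statistic. By balance, $\mathbb E_p\gamma(Y)$ is $H$-invariant, and hence orthogonal to $u-\bar u$. Thus

$$R_p(u)\ge R_p(\bar u)+\langle\mathbb E_p\gamma(Y),u-\bar u\rangle=R_p(\bar u).$$

A finite convex function has the same infimum on $\mathcal C$ as on its relative interior, so the two infima in (a) agree. For $u\in\mathcal C^H$ we have $L(u,hy)=L(u,y)$, which gives $R_p(u)=R_{p^H}(u)$.

Part (b) uses three lemmas.

**Lemma 1.** *If $p$ is $H$-balanced, then $H\le H(p)$, and $p$ and $p^H$ have the same signature.*

*Proof.* Suppose $H\le G_t$. Every $G_t$-statistic is an $H$-statistic. Its expectation is thus constant on $H$-orbits, and is the same under $p$ and $p^H$. Hence $H\le G_{t+1}$, and the two distributions produce the same $G_{t+1}$. Induction and the identity $(p^H)^{H(p)}=p^{H(p)}$ finish the proof. ∎

The next lemma controls the action of later rounds on earlier ones.

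**Lemma 2.** *There is a map $\rho:\mathbb R^S\to\mathbb R^S$, polynomial in $(\tanh w_s)_s$ and commuting with all permutations of $S$, such that:*

*(i) $\rho(w)_s=\rho(w)_{s'}$ if and only if $w_s=w_{s'}$;*

*(ii) if $w_s=w_{s'}$, then the vectors $\partial\rho/\partial w_s$ and $\partial\rho/\partial w_{s'}$ are equal at $w$.*

*Proof.* Put $x_s=\tanh w_s$ and $Q(\xi)=\prod_{s}(\xi-x_s)^2$, and define

$$\rho(w)_i=\int_0^{x_i}Q(\xi)\,d\xi .$$

The integral is strictly increasing in its upper limit, which gives (i). Since $Q(x_i)=0$, the upper limit contributes nothing to the derivative:

$$\frac{\partial\rho(w)_i}{\partial w_s}=-2\tanh'(w_s)\int_0^{x_i}\frac{Q(\xi)}{\xi-x_s}\,d\xi .$$

This depends on $s$ only through the value $w_s$, which gives (ii). ∎

**Lemma 3.** *For every $D\ge0$ there are $D'$ and a map $\Psi:\mathbb R^{S\times D}\times\mathcal Y\to\mathbb R^{S\times D'}$, polynomial in its first argument, with $\Psi(gz,gy)=g\Psi(z,y)$ and the following property. If $z$ has stabilizer $H$, then the columns of $\Psi(z,\cdot)$ span the $H$-statistics.*

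*Proof.* For each monomial $F$ of degree less than $|G|$ and each pair $(s_0,y_0)$, include the column

$$\psi(z,y)_s=\sum_{g:\ gs_0=s,\ gy_0=y}F(g^{-1}z).$$

Equivariance follows by reindexing the sum. Given $z$, some product of fewer than $|G|$ affine functions equals 1 at $z$ and 0 at the other points of its orbit. The corresponding combination of columns is $\#\{h\in H:(hs_0,hy_0)=(s,y)\}$. This is a positive multiple of the indicator of the $H$-orbit of $(s_0,y_0)$, and these indicators span the $H$-statistics. ∎

**Part (b).** Choose $T$ with $2^T>|G|$. The score array has blocks $u_1,\dots,u_T$, whose widths are defined recursively. Let $z_t=(\rho(u_1),\dots,\rho(u_t))$, with $\rho$ applied to each column and $z_0$ empty. Let $\Psi_t$ be the map of Lemma 3 for the width of $z_{t-1}$, and give $u_t$ the width of $\Psi_t$. Define

$$L^\star(u,y)=\tfrac12\|u\|^2-\delta\sum_{t=1}^T\big\langle\tanh u_t,\ \Psi_t(z_{t-1},y)\big\rangle .$$

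This loss is symmetric and real-analytic. The sum is a polynomial in $\tanh u$, so its gradient and Hessian are bounded. For small $\delta>0$, the Hessian of $L^\star$ lies between $\frac12I$ and $\frac32I$. The minimizer $u=u^\star(p)$ is then unique and Lipschitz in $p$. By part (a), it is $H(p)$-invariant and depends only on the signature.

It remains to recover the signature from $u$. Let $w$ be a column of $u_t$, let $\psi$ be the matching column of $\Psi_t$, and put $m(s)=\mathbb E_p\psi(z_{t-1},Y)_s$. Later terms of the loss depend on $w$ only through $\rho(w)$. Stationarity therefore reads

$$w_s=\delta\tanh'(w_s)\,m(s)+\big\langle\Lambda,\ \partial\rho(w)/\partial w_s\big\rangle , \tag{6}$$

where the vector $\Lambda$ does not depend on $s$, and $\Lambda=0$ if $t=T$. By Lemma 2(ii),

$$w_s=w_{s'}\ \Longrightarrow\ m(s)=m(s'). \tag{7}$$

Let $H_t$ be the stabilizer of $(u_1,\dots,u_t)$, with $H_0=G$. By Lemma 2(i), it is also the stabilizer of $z_t$. Since $2^T>|G|$, we have $H_t=H_{t-1}$ for some $t\le T$. For this $t$, each column of $u_t$ is constant on $H_{t-1}$-orbits. By (7) and Lemma 3, $p$ is $H_{t-1}$-balanced. The invariance of $u$ and Lemma 1 now give

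$$H(p)\le H_{T-1}\le H_{t-1}\le H(p).$$

So $u$ determines $H(p)=H_{T-1}$. For the last block, (6) expresses $m(s)$ as a function of $w_s$. By Lemma 3, $u$ then determines the expectation of every $H(p)$-statistic. These expectations include the probabilities of the $H(p)$-orbits in $\mathcal Y$, which determine $p^{H(p)}$. ∎

### A.2 Proof of Theorem 2

**Part (a).** Let $(H,q)$ attain (3). Every translate $hq$ with $h\in H$ is $H$-balanced, has average $q^H$, and has Bayes value $V(q)$. By Theorem 1(a), these translates share a minimizing sequence $u_j\in\mathcal C^H$. For $P=\operatorname{dec}(u_j)$,

$$\frac1{|H|}\sum_{h\in H}\operatorname{reg}(P,hq)=V(q)-\mathbb E_{a\sim P}\mathbb E_{q^H}M(a,Y)\ge V(q)-V(q^H).$$

Some fixed translate therefore has regret at least $\operatorname{gap}(M)$ along a subsequence. If $R_{q^H}$ has a minimizer, its $H$-average is also a minimizer, and we may take every $u_j$ equal to that average.

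**Part (b).** From $u^\star(p)$, read off $H=H(p)$ and $p^H$. Choose a Bayes prediction $a$ for $p^H$, and output $ha$ with $h$ uniform on $H$. Its expected metric under $p$ is $\mathbb E_{p^H}M(a,Y)=V(p^H)$. Its regret is thus $V(p)-V(p^H)\le\operatorname{gap}(M)$.

To obtain (4), let $U$ be the compact image of $u^\star$. By continuity and compactness, each $v\in U$ has a radius $\delta_v>0$ with the following property. If $\|u^\star(p)-v\|<2\delta_v$, then $\|p-q\|_1\le\varepsilon$ for some $q$ with $u^\star(q)=v$.

Cover $U$ by finitely many open balls with centers $v_j$ and radii $\delta_{v_j}/2$, and let $\delta_0$ be the smallest of these radii. Decode $u$ as we decoded $v_j$, for the first $j$ with $\|u-v_j\|<\delta_{v_j}$. If there is no such $j$, return a fixed prediction.

If $\|u-u^\star(p)\|<\delta_0$, such a $j$ exists, and $\|u^\star(p)-v_j\|<2\delta_{v_j}$. Regret is 1-Lipschitz in $p$ for the $\ell_1$ norm, so it is at most $\operatorname{gap}(M)+\varepsilon$. Otherwise, strong convexity gives $\operatorname{exc}(u,p)\ge\delta_0^2/4$. Hence (4) holds with $C=4/\delta_0^2$. ∎

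### A.3 Proof of Theorem 3

Put $\eta=\varepsilon/(46K)$ and $T=\lceil\eta^{-2}\rceil$. In this proof, constants depend only on $\varepsilon$ and $K$.

**Features.** In each dimension, fix a finite smooth partition of unity $(\chi_c)$ with bounded first and second derivatives. We require each set $\{\chi_c>0\}$ to have $\ell_1$-diameter at most $\eta$ after its coordinates are clipped to $[0,1]$. Products of one-dimensional partitions of unity have this property.

Example $i$ has score blocks $u_1(i),\dots,u_T(i)$. We define distributions $\alpha_t(\cdot\mid i)$ on finitely many *colors* and $\beta_t(\cdot\mid y)$ on finitely many *types*. Start with a single color for $\alpha_1$ and a single type for $\beta_0$, and set

$$\begin{aligned}
h_t(y)&=\Big(\tfrac1n\textstyle\sum_iy_i\,\alpha_t(c\mid i)\Big)_c, &
\beta_t((\tau,\tau')\mid y)&=\beta_{t-1}(\tau\mid y)\,\chi_{\tau'}(h_t(y)),\\
\Psi_t(y)_i&=\big(y_i\beta_t(\tau\mid y),\ \beta_t(\tau\mid y)\big)_\tau, &
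\alpha_{t+1}((c,c')\mid i)&=\alpha_t(c\mid i)\,\chi_{c'}(u_t(i)).
\end{aligned}$$

Here $u_t(i)$ has the dimension of $\Psi_t(y)_i$. All dimensions are constants, and $\Psi_t$ depends only on earlier blocks. Call $u$ *accurate for $p$* if

$$\tfrac1n\textstyle\sum_i\|u_t(i)-\mathbb E_p\Psi_t(Y)_i\|_1<\eta\quad\text{for all }t. \tag{8}$$

**The loss.** Fix a bounded smooth $\sigma$ with $\sigma(x)=x$ on $[-2,2]$, $|\sigma'|\le1$ and $|\sigma''|\le\frac12$. Let

$$L(u,y)=\frac1n\sum_{t=1}^T\delta_t\Big(\tfrac12\|u_t\|^2-B_t\Big),\qquad B_t=\sum_i\langle\sigma(u_t(i)),\Psi_t(y)_i\rangle .$$

Each $B_t$ is $n$ times a fixed smooth function of constantly many averages over $i$. The averaged functions of $(u(i),y_i)$ are bounded and have bounded first and second derivatives. This gives symmetry and the stated runtime. It also shows that every partial derivative of $B_t$, and the operator norm of its Hessian, are at most a constant $K_0$.

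Choose positive constants $\delta_t$ successively. Suppose the first $t-1$ terms of $nL$ are $\mu$-strongly convex in the earlier blocks. After adding term $t$, the Hessian in a direction $(v,w)$, with $w$ in block $t$, is at least

$$\mu\|v\|^2+\delta_t\big(\tfrac12\|w\|^2-2K_0\|v\|\|w\|-K_0\|v\|^2\big)\ \ge\ \big(\mu-\delta_t(K_0+4K_0^2)\big)\|v\|^2+\tfrac{\delta_t}4\|w\|^2 .$$

So $nL$ is strongly convex with a constant modulus if the $\delta_t$ decrease quickly enough.

At the minimizer, let $x$ be a coordinate of $u_t$, and let $m\in[0,1]$ be the matching coordinate of $\mathbb E_p\Psi_t$. Then $x=\sigma'(x)m+e$, where $|e|\le K_0\sum_{s>t}\delta_s/\delta_t$. If $|e|\le1$, then $|x|\le2$, and hence $x=m+e$. We can thus make the left side of (8) at most $\eta/2$ at the minimizer.

That left side is Lipschitz in the norm $\|u\|/\sqrt n$, with a constant Lipschitz bound. Hence there is a constant $C$ such that $\operatorname{exc}(u,p)\le1/C$ implies accuracy. For larger excess risk, (4) is trivial.

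**The decoder.** Let $n_0$ be the number of colors at stage $T$ divided by $\eta^2$. There are finitely many cases with $n<n_0$, and for these we use $L^\star$ and Theorem 2(b) instead. Assume $n\ge n_0$.

Given $u$, choose the first $p'$ in a fixed dense sequence for which $u$ is accurate. If there is none, return a fixed prediction. Draw $t$ uniformly from $[T]$, and then independent colors $c_i\sim\alpha_t(\cdot\mid i)$. Let $H$ be the group preserving these colors. Output a uniform $H$-translate of a Bayes prediction for $p'^H$.

Suppose $u$ is accurate for $p$. Then $p'$ exists, because (8) is an open condition. Let $W$ be the Wasserstein distance for the cost $\|y-y'\|_1/n$. Both $V$ and the value of each prediction are $K$-Lipschitz for $W$, and $W(p^H,q^H)\le W(p,q)$. Given $H$, the regret is therefore at most

$$\operatorname{gap}_1(M)+2K\,W(p^H,p'^H)+2K\,W(p,q) \tag{9}$$

for any $H$-balanced $q$ on $\mathcal Y$. We bound the expectations of the two distances.

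**The first distance.** Let $\bar N(y)$ be the vector of positive counts in the color classes, divided by $n$. For fixed $y$ and $t$, independence of the colors and Cauchy–Schwarz give

$$\mathbb E\|\bar N(y)-h_t(y)\|_1\le\frac1n\sum_c\Big(\sum_i\alpha_t(c\mid i)\Big)^{1/2}\le\eta . \tag{10}$$

By (8), the type distributions under $p$ and $p'$ differ by at most $2\eta$ in $\ell_1$. We can thus couple $Y\sim p$ and $Y'\sim p'$ so that their types differ with probability at most $\eta$. Equal types imply $\|h_t(Y)-h_t(Y')\|_1\le\eta$, and this norm is always at most 1. With (10), we get $\mathbb E\|\bar N(Y)-\bar N(Y')\|_1\le4\eta$.

An element of $H$ aligns two labelings to distance $\|\bar N(y)-\bar N(y')\|_1$. Applying a common uniform element of $H$ to the aligned pair shows that $\mathbb E\,W(p^H,p'^H)\le4\eta$.

**Approximate balance.** Let $I$ be uniform on $[n]$ and independent of $Y\sim p$. Draw the nested colors $C_t$ of $I$ and the nested types $\Theta_t$ of $Y$, with independent randomness. The sequence

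$$\mathbb E[Y_I\mid C_1,\Theta_1],\quad\mathbb E[Y_I\mid C_2,\Theta_1],\quad\mathbb E[Y_I\mid C_2,\Theta_2],\ \dots$$

is a martingale in $[0,1]$, so its expected squared increments sum to at most 1.

Put $m_t(i)=(P(Y_i=1,\Theta_t=\tau))_\tau$. The increment from $(C_t,\Theta_t)$ to $(C_{t+1},\Theta_t)$ has expected absolute value

$$\mathbb E\big\|\mathbb E[m_t(I)\mid C_{t+1}]-\mathbb E[m_t(I)\mid C_t]\big\|_1 .$$

The average of this over $t$ is at most $T^{-1/2}\le\eta$. By (8) and the diameter bound, $m_t(I)$ is within $2\eta$ in mean of a function of $C_{t+1}$. It is therefore within $4\eta$ in mean of $\mathbb E[m_t(I)\mid C_{t+1}]$. With $\bar m_t(c)=\mathbb E[m_t(I)\mid C_t=c]$, and expectation over the decoder's choices, we obtain

$$\mathbb E\ \tfrac1n\textstyle\sum_i\|m_t(i)-\bar m_t(c_i)\|_1\le5\eta . \tag{11}$$

**The second distance.** For each possible type $\tau$, fix $y^\tau\in\mathcal Y$ with $\beta_t(\tau\mid y^\tau)>0$, independently of the sampled colors. We modify $Y$ in two steps.

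First, flip as few labels as possible to reach the count vector of $y^{\Theta_t}$. By (10), the expected cost is at most $3\eta$. Let $m'(i)$ be the vectors $m_t(i)$ after this change. By (11), their mean deviation from $\bar m_t(c_i)$ is at most $8\eta$. Their mean deviation from their own class averages is therefore at most $16\eta$.

Second, fix a type $\tau$ and a class. Suppose $m'(i)_\tau$ is above the class average and $m'(j)_\tau$ is below it, and let $\gamma$ be the smaller of the two deviations. The event that the type is $\tau$, label $i$ is 1 and label $j$ is 0 has probability at least $\gamma$. Swap the two labels on a part of this event of probability $\gamma$. This changes $2\gamma$ labels in expectation, lowers the total deviation by $2\gamma$, and brings one entry to its average. Finitely many swaps remove all deviations, at expected normalized cost at most $16\eta$.

Given its type, the final labeling has a fixed count vector and equal marginals within each class. It lies in $\mathcal Y$, and its law $q$ is $H$-balanced by (2). We have $\mathbb E\,W(p,q)\le19\eta$. By (9), the regret is at most $\operatorname{gap}_1(M)+46K\eta$. ∎

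### A.4 Proof of Theorem 4

**Lemma 4.** *Suppose that, for each prediction $a$ and each $l$, the function $M(a,\cdot)$ on $\{|y|=l\}$ is uniformly within $e$ of a polynomial in $y$ of degree at most $d$. Then $\operatorname{gap}_d(M)\le2e$.*

*Proof.* The functions $\mathbb 1[|y|=l]$ and $\mathbb 1[|y|=l]\,y_{s_1}\cdots y_{s_d}$ are $H$-statistics for every $H$. By (1), each approximant has the same expectation under an $H$-balanced $q$ as under $q^H$. ∎

This proves sufficiency. For necessity, suppose that for some $l$ the metric is a function $F(\mathrm{TP})$ that is not a polynomial of degree at most $d$. By linear algebra, there is a function $w$ on the feasible values of $\mathrm{TP}$ with

$$\textstyle\sum_xw(x)x^j=0\quad(0\le j\le d),\qquad\sum_xw(x)F(x)>0 .$$

Fix a $k$-set $a$. Let $p$ be uniform on the $l$-sets, and let $\pi$ be the law of $|a\cap Y|$ under $p$. It is positive on all feasible values. For small $\delta>0$, define $q$ by drawing $x\sim\pi+\delta w$, and then a uniform $l$-set with overlap $x$.

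Given $x$, the probability of containing $i$ specified elements of $a$ and $j$ specified elements outside $a$ is $(x)_i(l-x)_j/((k)_i(n-k)_j)$, in falling factorials. This is a polynomial of degree $i+j$ in $x$. So $q$ and $p$ have the same marginals on every $d$ coordinates.

A $G$-statistic depends only on the equality pattern of $s$, the labels at $s$, and $|y|$. Hence $q$ is $G$-balanced, with $q^G=p$. All $k$-sets have the same value under $p$, so $V(q)-V(p)\ge\delta\sum_xw(x)F(x)>0$. Theorem 2 completes the proof. ∎

### A.5 Proof of Theorem 5

**Concave metrics.** Each summand in (5) is the perspective of a concave function, so $L$ is convex. It is clearly symmetric. At the matrix representing a prediction $a$, it equals $-M(a,y)$. Hence $\inf R_p\le-V(p)$.

We use the rounding of Srinivasan (2001). Given a vector in $[0,1]^n$ with integer sum $k$, it samples in polynomial time a $k$-set with those marginals and pairwise nonpositive correlations. The decoder draws $k$ with probability $r_k$ and rounds $\mathbf p_k/r_k$.

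Given $k$ and $y$, the quantity $\mathrm{TP}/n$ has mean $\mathbf p_k\cdot y/(nr_k)$ and variance at most $1/(4n)$. By Jensen's inequality, the expected metric is at least $-L(\mathbf P,y)-\omega(1/(2\sqrt n))$. This proves the regret bound. Theorem 2(a) then bounds the gap by $\omega(1/(2\sqrt n))$, which tends to 0.

**Other metrics.** Suppose $F=f(\cdot,\kappa,\lambda)$ is not concave. Then $0<\kappa<1$, and by continuity we may take $\lambda_0<\lambda<\lambda_1$. On some interval, $F$ falls below its chord. Let $x$ be the leftmost minimizer there of $F$ minus the chord. Then $x$ is an interior point, and for all small $\eta>0$,

$$\gamma:=\tfrac12\big(F(x-\eta)+F(x+\eta)\big)-F(x)>0 .$$

Fix such an $\eta$ smaller than each of $x$, $\kappa-x$, $\lambda-x$ and $1-\kappa-\lambda+x$.

We measure sizes as fractions of $n$. Rounding to integers does not affect the limits below. Split the examples into classes $B_1,B_2,B_3$ of sizes $\kappa-2\eta$, $4\eta$ and $1-\kappa-2\eta$. Let $H$ be the group preserving these classes. Fix a half $D$ of $B_2$, and take the budget $|B_1\cup D|$. Consider two distributions on label sets of size $\lambda$:

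- Under $q_0$, the labels are uniform subject to fixed class densities $\theta_1>\theta_2>\theta_3$.
- Under $q_1$, the positives in $B_1$ and $B_3$ are uniform subsets of sizes $x-\eta$ and $\lambda-x-\eta$. The positives in $B_2$ are $D$ or $B_2\setminus D$, with equal probability. Let $\theta'$ be the vector of class densities.

Both are $H$-balanced by (2), and so is $q=(1-\delta)q_0+\delta q_1$.

Let $b=(b_1,b_2,b_3)$ list the sizes of a prediction within the classes. Under $q_0^H$ and $q_1^H$, the variance of $\mathrm{TP}/n$ is at most $1/(4n)$. Hence

$$V(q^H)\to\max_b\ \big[(1-\delta)F(b\cdot\theta)+\delta F(b\cdot\theta')\big].$$

Under the budget, the first term has the unique maximizer $b^\star=(\kappa-2\eta,2\eta,0)$, and $b^\star\cdot\theta'=x$. By compactness, maximizers of the sum tend to $b^\star$ as $\delta\to0$. For a small fixed $\delta$, the limit is thus at most

$$(1-\delta)F(b^\star\cdot\theta)+\delta\big(F(x)+\gamma/2\big).$$

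Under $q$, the value of $B_1\cup D$ tends to the same expression with $\gamma$ in place of $\gamma/2$. The gap for these budgets therefore has lower limit at least $\delta\gamma/2>0$. ∎

### A.6 Proof of Theorem 6

The Tversky index is regular, with

$$f(x,\kappa,\lambda)=\frac{x}{\alpha\kappa+\beta\lambda+(1-\alpha-\beta)x}.$$

It is concave in $x$ when $\alpha+\beta\le1$, and then Theorem 5 applies. Otherwise it is strictly convex in $x$.

In the convex case, fix $\lambda\in(\lambda_0,\lambda_1)$ and $0<c<\min(\lambda,1-\lambda)$. By the intermediate value theorem, some $\theta\in(0,1)$ satisfies

$$\beta\theta\lambda=\alpha(1-\theta)(\lambda-\theta c). \tag{12}$$

Measure sizes as fractions of $n$. Take an always positive core of size $\lambda-\theta c$ and a class $B$ of size $c$. The remaining examples are always negative. Let $H$ permute $B$.

Split $B$ into two fixed halves, and fix $0<\eta<\min(\theta,1-\theta)$. Under $q$, a randomly chosen half has positive density $\theta+\eta$ and the other has density $\theta-\eta$, with uniform subsets in each. This distribution is $H$-balanced by (2).

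An optimal prediction may be taken to contain the core and to avoid the always negative examples. Under $q^H$, its value converges uniformly to a linear-fractional function of the fraction of $B$ that it contains. By (12), this function has equal values at 0 and 1, so it is constant. Under $q$, predicting the core and one half of $B$ gives the same mean overlap as under $q^H$, but spread over two distinct values. Strict convexity gives a positive limiting gap.

For Jaccard, let $m=\lfloor n/9\rfloor$. Take a core of $m$ examples, and let $B$ consist of four groups of $2m$ examples. Under $q$, the positives are the core and one uniformly chosen group. Again $q$ is balanced for the group $H$ permuting $B$. Predicting the core and one group earns

$$\tfrac14+\tfrac34\cdot\tfrac15=\tfrac25 .$$

Under $q^H$, predicting the core and a fraction $b$ of $B$ earns $(1+2b)/(3+6b)+o(1)=\frac13+o(1)$, uniformly in $b$. The gap is therefore at least $\frac1{15}-o(1)$. ∎

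### A.7 Proof of Theorem 7

**Upper bounds.** Given $(k,l)$, the overlap takes $\min(k,l,n-k,n-l)+1$ values. If $n\le2d+1$, interpolation and Lemma 4 give $\operatorname{gap}_d=0$.

In general, let $F\in[0,1]$ be the F$_1$-score, which is affine in $y$ given $(k,l)$. The Jaccard index is

$$\frac F{2-F}=-1+\frac43\sum_{j\ge0}\Big(\frac{2F-1}3\Big)^j .$$

Truncating at degree $d$ leaves an error of at most $2\cdot3^{-(d+1)}$. Lemma 4 gives the upper bound.

**A distribution with ties.** Put $e=d+1$. Take $t\ge1$ core blocks and $2e$ optional blocks, all of the same size. The remaining examples are always negative. For $D\subseteq[2e]$, let $y_D$ be the union of the core and the optional blocks in $D$. Define

$$p(y_D)\propto w(|D|),\qquad w(0)=1,\qquad(t+j)\,w(j+1)=t\,w(j).$$

We claim that all predictions $y_C$ have the same value under $p$. The case $t=1$ is the factorial identity of Zhang (2026b).

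Fix $i\notin C$, and pair each $D\not\ni i$ with $D\cup\{i\}$. Write $I=D\cap C$, $E=D\setminus C$, $j=|I|+|E|$ and $U=t+|C|+|E|$. Adding $i$ to $C$ changes the unnormalized value by

$$\sum_E\frac1{U(U+1)}\sum_{I\subseteq C}\big[U\,w(j+1)-(t+|I|)\,w(j)\big].$$

By the recursion, the bracket equals $(|C|-|I|)\,w(j+1)-|I|\,w(j)$. Its sum over $I$ vanishes, since both terms count the pairs $I\subset I'\subseteq C$ with $|I'|=|I|+1$, with the same weights. This proves the claim.

These predictions are optimal. Adding core examples and removing always negative examples never hurts. A prediction containing the core and a fraction $b_i$ of each optional block has Jaccard index

$$\frac{t+\sum_{i\in D}b_i}{t+|D|+\sum_{i\notin D}b_i}.$$

This is convex in each $b_i$ separately, so the expected value is maximized by whole blocks.

**An invisible perturbation.** We use the standard null design (Graver and Jurkat, 1973)

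$$\nu(y_D)=\prod_{j=1}^e\big(\mathbb 1[2j-1\in D]-\mathbb 1[2j\in D]\big).$$

It is supported on sets with $|D|=e$ and has total mass zero. Let $\pi$ be the probability under $p$ of one such set. Then $q=p+\pi\nu$ is a distribution.

Let $H$ permute the optional blocks as whole units. A $d$-tuple $s$ of examples misses at least one of the $e$ pairs of blocks. Swapping that pair fixes $s$ and reverses the sign of $\nu$. Hence $\sum_y\nu(y)\varphi(s,y)=0$ for every $H$-statistic $\varphi$. It follows that $q^H=p$ and that $q$ is $H$-balanced.

Predict the core and the odd blocks, and put $N=t+e$. If $D$ is in the support of $\nu$ and contains $i$ even blocks, the Jaccard index is $(N-i)/(N+i)=2N/(N+i)-1$. Using

$$\sum_{i=0}^e(-1)^i\binom ei\frac1{N+i}=\frac{e!}{N(N+1)\cdots(N+e)},$$

we obtain

$$V(q)-V(p)\ge\frac{2\pi}{\binom{t+2e}{e}}>0 .$$

Taking $t=1$ and blocks of size one proves positivity for $n\ge2d+3$.

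For $n\ge3e$, take $t=e$ and blocks of size $\lfloor n/(3e)\rfloor$. The core then has at least $n/6$ examples. Since $w\le1$ and $w(e)\ge2^{-e}$, we have $\pi\ge8^{-e}$. Together with $\binom{3e}e\le(27/4)^e$, this gives $\operatorname{gap}_d\ge2\cdot54^{-e}$. ∎

### A.8 Proof of Proposition 1

**Part (a).** If example $i$ has rank $\sigma(i)$, the average precision is

$$\frac1{|y|}\sum_{i,j:\ \sigma(j)\le\sigma(i)}\frac{y_iy_j}{\sigma(i)} .$$

This is quadratic given $|y|$, as used by Ramaswamy et al. (2013). Lemma 4 gives $\operatorname{gap}_2=0$.

For order 1, we use the four-item distribution of Calauzènes et al. (2012). Let $q$ be uniform on the two sets $\{1,2\}$ and $\{3,4\}$, and let $H$ permute these four examples. Then $q$ is $H$-balanced, and $q^H$ is uniform on the six pairs. The remaining examples are best ranked last. The order $1,2,3,4$ earns $17/24$ under $q$, while every order of the four earns $49/72$ under $q^H$. The difference is $1/36$.

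**Part (b).** We adapt the densest-subgraph relaxation of Charikar (2000). On the probability simplex, define the symmetric convex loss

$$L(u,y)=-\frac1{|y|}\sum_{i,j\in y}\min(u_i,u_j).$$

Let $a_\tau=\{i:u_i>\tau\}$. Draw $\tau>0$ with density $|a_\tau|$, and predict $a_\tau$. The expected metric is

$$\frac1{|y|}\int_0^\infty|a_\tau\cap y|^2\,d\tau=-L(u,y).$$

Every nonempty prediction $a$ is obtained from $u=a/|a|$. Regret therefore equals excess risk, and $\operatorname{gap}_1=0$ by Theorem 2(a).

Now let $Y$ be a uniform edge of the graph formed by the triangle on $\{1,2,3\}$ and the edges $\{4,5\}$ and $\{4,6\}$. The value of a prediction $a$ is

$$\frac1{10|a|}\sum_{\text{edges }y}|a\cap y|^2\ \le\ \frac1{5|a|}\sum_{i\in a}\deg(i)\ \le\ \frac25 .$$

Equality requires that $a$ cut no edge and contain only vertices of degree two. So $\{1,2,3\}$ is the unique Bayes prediction.

Exchanging examples 3 and 4 changes the unique Bayes prediction to $\{1,2,4\}$. It preserves all degrees, and hence the expectation of every $G$-statistic. For a loss of the stated form, the two risks therefore differ by a constant. They have the same minimizers, and no decoder is correct for both. ∎
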